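\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bphihat}{\widehat{\bm{\phi}}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bLam}{\bm{\Lambda}}
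\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\lamst}{\lambda_{\min}^{\star}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pedel}{\textsc{Pedel}}
\newcommand{\design}{\textsc{Design}}
\newcommand{\lsvi}{\textsc{Lsvi-Ucb}}

\title{Instance-Dependent Policy Identification in Linear MDPs\\
via Approachability: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case bounds for reinforcement learning do not distinguish easy
environments from hard ones. For linear MDPs, Wagenmaker and Jamieson (2022)
proved a bound that does: the cost of finding a near-optimal policy is
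controlled by an experiment design weighted by the policy gaps. We give a short
proof of this bound under the same assumptions, with $H^3$ in place of $H^4$ in
the leading term. We keep the estimate-and-eliminate scheme of their algorithm,
\pedel, and treat its design step as a convex feasibility problem. The
explorability assumption makes this problem feasible with a margin, so
Blackwell's projection rule solves it. No smoothing, preconditioning phase or
matrix concentration is needed. The proof imports only the Hoeffding and Azuma
inequalities and the worst-case regret bound of \lsvi.
\end{abstract}

\section{Introduction}

In PAC reinforcement learning (RL), a learner interacts with an unknown
environment until it can name a policy that is $\epsilon$-optimal with
probability $1-\delta$. In a linear MDP of dimension $d$ and horizon $H$, about
$\poly(d,H)/\epsilon^2$ episodes always suffice. Far fewer should be needed when
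most policies are clearly bad, or when the good ones can be evaluated from the
same data.

\citet{wj22} made this precise. Their main theorem bounds the number of episodes
needed to find an $\epsilon$-optimal member of a policy class $\Pi$ by
\begin{equation}\label{eq:wj}
C_0H^4\sum_{h=1}^H\rho_h\cdot\Big(\log|\Pi|+\log\frac1\delta\Big)+C_1,
\qquad
\rho_h:=\inf_{\bLam\in\bOm_h}\max_{\pi\in\Pi}
\frac{\|\bphi_{\pi,h}\|^2_{\bLam^{-1}}}{\Delta(\pi)^2}.
\end{equation}
Here $\bphi_{\pi,h}$ is the mean feature of $\pi$ at step $h$, $\bOm_h$ is the
set of achievable feature covariances, and $\Delta(\pi)$ is the gap of $\pi$,
clipped from below. The factor $C_0$ is
$\log\frac1\epsilon\cdot\poly\log(H,\log\frac1\epsilon)$, and
$C_1=\poly(d,H,1/\lamst,\log\frac1\delta,\log\frac1\epsilon,\log|\Pi|)$ for an
explorability parameter $\lamst$. Section~\ref{sec:prelim} gives the
definitions.

The main difficulty is to collect data whose covariance $\bSig$ makes
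$\max_{\bx\in\cX}\|\bx\|^2_{\bSig^{-1}}$ small for a given set $\cX$, without
knowing $\bOm_h$. The original proof minimizes this function by Frank--Wolfe.
The function is not differentiable and blows up near singular matrices, and
much of that proof deals with these two problems. However, the algorithm only
has to push the function below a threshold, and for $\bSig\succ0$,
\[
\|\bx\|^2_{\bSig^{-1}}\le1\quad\Longleftrightarrow\quad\bSig\succeq\bx\bx^\top .
\]
The task is therefore to steer an average into a known convex set. For this,
Euclidean distance to the set is an adequate potential, and its analysis
consists of expanding a square.

\subsection{Contributions}
We prove \eqref{eq:wj}, with $H^3$ in place of $H^4$ and an explicit $C_1$
(Theorem~\ref{thm:main}). The proof has three steps.
\begin{itemize}[leftmargin=*]
\item \emph{Estimation.} One telescoping identity shows that the error of each
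value estimate is sub-Gaussian. With a feature coordinate as the reward, the
same identity controls the estimates of $\bphi_{\pi,h}$ (Lemma~\ref{lem:est}).
\item \emph{Margin.} The average of a near-optimal design and a
well-conditioned design satisfies all the required matrix inequalities with
slack $\lamst/8$ (display \eqref{eq:feasible}).
\item \emph{Approach.} Blackwell's rule brings the observed average covariance
close to any convex set that meets $\bOm_h$. The slack absorbs the remaining
distance (Theorem~\ref{thm:design}).
\end{itemize}
These steps replace Appendices B--D of \citet{wj22}, as
Table~\ref{tab:compare} summarizes. No lemma of that paper is used. Part of the
simplification is in the algorithm itself: we implement the design call of
\pedel{} differently and retune its parameters (Section~\ref{sec:main}). We do
not reanalyze the original implementation of that call.

\begin{table}[ht]
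\centering\small
\begin{tabular}{p{0.55\textwidth}p{0.37\textwidth}}
\toprule
\citet{wj22} & This proof\\
\midrule
LogSumExp smoothing, with approximation, gradient and Hessian bounds
& Not needed\\[3pt]
Preconditioning by a reward-free algorithm, followed by policy replay
(\textsc{ConditionedCov}) & Not needed\\[3pt]
Two net arguments for covariance matrices & Not needed\\[3pt]
Approximate Frank--Wolfe analysis and a near-optimality test (\textsc{OptCov})
& The recursion \eqref{eq:blackwell}\\[3pt]
Separate Bernstein bounds for transitions and rewards, propagated through
products of operators & The identity \eqref{eq:telescope}\\[3pt]
Two imported RL guarantees (\textsc{Force} and reward-free covering)
& One (\lsvi)\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{Related Work}

\paragraph{Instance-Dependent PAC RL.}
From \citet{wj22} we take the complexity measure, the estimators and the
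elimination rule. Design-based elimination goes back to work on linear bandits
\citep{soare14,fiez19}. In tabular MDPs, \citet{almarjani23b} compare
\eqref{eq:wj} with an instance-dependent lower bound. Writing the error of a
least-squares value estimate as a weighted sum of Bellman residuals is familiar
from off-policy evaluation \citep{duan20}, and \citet{almarjani23a} use a
related concentration bound to obtain a factor $H^3$ in the tabular case.
Lemma~\ref{lem:est} applies this idea to the estimator of \pedel.

\paragraph{Experiment Design with Unknown Dynamics.}
Three further ideas used here come from \citet{wj22}: a regret minimizer serves
as a linear optimization oracle over $\bOm_h$; the budget is found by doubling;
and exploration for step $h$ ignores the outcomes of step $h$, which keeps them
independent. The later treatments known to us reuse or extend their
Frank--Wolfe procedure \citep{wp23,wsj23,narang24}. The closest alternative is
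\textsc{CovGame} \citep{almarjani23a}, which meets prescribed visit counts by
playing a zero-sum game. It is tabular, and its bound for policy identification
involves a relaxation of the design in \eqref{eq:wj}.

\paragraph{Approachability in RL.}
The projection rule and the recursion \eqref{eq:blackwell} are due to
\citet{blackwell56}. Using an RL algorithm to approach a convex set is also
well established \citep{miryoosefi19,yu21,miryoosefi22}. It is closely related
to the projection method of \citet{abbeel04} and to convex RL
\citep{hazan19,zahavy21}. The semidefinite form of design constraints is
classical \citep{boyd04}. Our contribution is the observation that these tools,
together with the margin supplied by explorability, suffice for \eqref{eq:wj}.

\section{Preliminaries}\label{sec:prelim}
We write $\|\bx\|^2_{\mathbf A}=\bx^\top\mathbf A\bx$. Symmetric matrices carry
the inner product $\inner{\mathbf A}{\mathbf B}=\mathrm{tr}(\mathbf{AB})$, and
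distances and projections refer to the associated norm $\|\cdot\|_\fro$. The
notation $\cO(\cdot)$ hides only absolute constants. We make the usual
measurability assumptions without further comment.

\paragraph{Markov Decision Processes.}
Each episode starts from a fixed state $s_1$. At steps $h=1,\dots,H$ the learner
picks an action $a_h$, then observes a random reward $r_h\in[0,1]$ and a state
$s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Given the past, the law of
$(r_h,s_{h+1})$ depends only on $(h,s_h,a_h)$. Policies are Markovian and may be
stochastic. The value of $\pi$ is $V_0^\pi=\E_\pi[\sum_hr_h]$.

\paragraph{PAC Reinforcement Learning.}
Fix a finite policy class $\Pi$ with $|\Pi|\ge2$, a tolerance
$\epsilon\in(0,H]$ and a confidence $\delta\in(0,1)$. (If $|\Pi|=1$ or
$\epsilon>H$, no samples are needed.) Let $\pi^\star$ be a best policy in $\Pi$,
with value $V_0^\star(\Pi)$, and put
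\[
\Delta_{\min}^\Pi:=V_0^\star(\Pi)-\max_{\pi\in\Pi\setminus\{\pi^\star\}}V_0^\pi,
\qquad
\Delta(\pi):=\max\{V_0^\star(\Pi)-V_0^\pi,\ \Delta_{\min}^\Pi,\ \epsilon\}.
\]
In particular, $\Delta_{\min}^\Pi=0$ when the best policy is not unique.

\subsection{Linear MDPs}
\begin{defn}[Linear MDP; \citealp{jin20}]\label{def:linear}
An MDP is linear of dimension $d$ if, for a known map $\bphi(s,a)\in\R^d$,
unknown $\R^d$-valued signed measures $\bmu_h$ on the state space $\mathcal S$
and unknown vectors $\btheta_h$,
\[
P_h(\cdot\mid s,a)=\inner{\bphi(s,a)}{\bmu_h(\cdot)},\qquad
\E[r_h\mid s_h=s,a_h=a]=\inner{\bphi(s,a)}{\btheta_h},
\]
where $\|\bphi(s,a)\|_2\le1$, $\||\bmu_h|(\mathcal S)\|_2\le\sqrt d$ and
$\|\btheta_h\|_2\le\sqrt d$.
\end{defn}

For a policy $\pi$, define
\begin{gather*}
\bphi_{\pi,h}(s):=\E_{a\sim\pi_h(\cdot\mid s)}[\bphi(s,a)],\qquad
\bphi_{\pi,h}:=\E_\pi[\bphi(s_h,a_h)],\\
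\bLam_{\pi,h}:=\E_\pi[\bphi(s_h,a_h)\bphi(s_h,a_h)^\top].
\end{gather*}
Let $\bOm_h$ be the convex set of mixtures $\E_{\pi\sim\omega}[\bLam_{\pi,h}]$,
where $\omega$ is a distribution over all policies, not only those in $\Pi$.
The infimum defining $\rho_h$ in \eqref{eq:wj} runs over the invertible members
of $\bOm_h$. We make the same explorability assumption as \citet{wj22}.

\begin{asm}[Explorability]\label{asm:explore}
$\lamst:=\min_h\sup_\pi\lambda_{\min}(\bLam_{\pi,h})$ is positive.
\end{asm}
\noindent The learner does not know $\lamst$.

\section{Policy Identification in Linear MDPs}\label{sec:main}

Algorithm~\ref{alg:main} is the version of \pedel{} that we analyze.

\begin{algorithm}[ht]
\caption{\pedel{} with design by approachability}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} $\epsilon$, $\delta$, $\Pi$
\State $L\gets\lceil\log_2\frac{4H}{\epsilon}\rceil$, \
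$\iota\gets\log\frac{6L|\Pi|}{\delta}$, \ $\beta\gets2H^3\iota$, \
$\Pi_1\gets\Pi$
\For{$\ell=1,\dots,L$}
  \State $\epsilon_\ell\gets2^{-\ell}H$, \ and
  $\bphihat_{\pi,1}\gets\bphi_{\pi,1}(s_1)$ for $\pi\in\Pi_\ell$
  \For{$h=1,\dots,H$}
    \State $\cX_{h,\ell}\gets
    \{\sqrt\beta\,\bphihat_{\pi,h}/\epsilon_\ell:\pi\in\Pi_\ell\}$
    \State $\{(s_{h,\tau},a_{h,\tau},r_{h,\tau},s'_{h,\tau})\}_\tau\gets$
    \design$(h,\cX_{h,\ell},\frac{\delta}{3HL})$
    \Comment{Algorithm~\ref{alg:design}}
    \State $\bphi_{h,\tau}\gets\bphi(s_{h,\tau},a_{h,\tau})$, \
    $\bSig_h\gets\sum_\tau\bphi_{h,\tau}\bphi_{h,\tau}^\top$, \
    $\widehat\btheta_h\gets\bSig_h^{-1}\sum_\tau\bphi_{h,\tau}r_{h,\tau}$
    \State \textbf{if} $h<H$ \textbf{then} $\bphihat_{\pi,h+1}\gets\sum_\tau
    \bphi_{\pi,h+1}(s'_{h,\tau})\,\bphi_{h,\tau}^\top\bSig_h^{-1}
    \bphihat_{\pi,h}$ for $\pi\in\Pi_\ell$
  \EndFor
  \State $\Vhat_0^\pi\gets\sum_h\inner{\bphihat_{\pi,h}}{\widehat\btheta_h}$
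  for $\pi\in\Pi_\ell$
  \State $\Pi_{\ell+1}\gets\{\pi\in\Pi_\ell:
  \Vhat_0^\pi\ge\max_{\pi'\in\Pi_\ell}\Vhat_0^{\pi'}-2\epsilon_\ell\}$
  \State \textbf{if} $|\Pi_{\ell+1}|=1$ or $\ell=L$ \textbf{then return} any
  $\widehat\pi\in\Pi_{\ell+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Description.}
Epoch $\ell$ estimates the value of every surviving policy to accuracy
$\epsilon_\ell$ and discards the clearly suboptimal ones. For each step $h$,
\design{} plays fresh episodes and returns step-$h$ transitions with
$\bSig_h\succ\bx\bx^\top$ for all $\bx\in\cX_{h,\ell}$. Hence $\bSig_h$ is
invertible and, by Lemma~\ref{lem:schur},
\begin{equation}\label{eq:cert}
\|\bphihat_{\pi,h}\|^2_{\bSig_h^{-1}}\le\epsilon_\ell^2/\beta
\qquad\text{for all }\pi\in\Pi_\ell .
\end{equation}
This is the requirement that \pedel{} places on its design step. Apart from the
way it is met, we make three changes: the first accuracy is $H/2$, the parameter
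$\beta$ has order $H^3$ and is the same in all epochs, and the ridge term $I/d$
is dropped. Remark~\ref{rem:ridge} shows that the ridge can be kept, at the
original price of $H^4$.

\subsection{Main Result}

\begin{thm}\label{thm:main}
On any linear MDP satisfying Assumption~\ref{asm:explore}, with probability at
least $1-\delta$, Algorithm~\ref{alg:main} returns $\widehat\pi\in\Pi$ with
$V_0^{\widehat\pi}\ge V_0^\star(\Pi)-\epsilon$ after at most
\[
3072\,H^3L\cdot\sum_{h=1}^H\inf_{\bLam\in\bOm_h}\max_{\pi\in\Pi}
\frac{\|\bphi_{\pi,h}\|^2_{\bLam^{-1}}}
{\max\{V_0^\star(\Pi)-V_0^\pi,\Delta_{\min}^\Pi,\epsilon\}^2}
\cdot\log\frac{6L|\Pi|}{\delta}+C_1
\]
episodes, where $L=\lceil\log_2(4H/\epsilon)\rceil$ and
\[
C_1=HL\cdot\cO\Big(\frac{d^2H^4}{\lamst}\log\frac{6L|\Pi|}{\delta}
+\frac1{(\lamst)^8}+d^{12}H^{16}\log^8\frac{2dHL}{\delta}\Big).
\]
\end{thm}

Appendix~\ref{app:elim} contains the proof. Since $|\Pi|\ge2$, we have
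$L\log\frac{6L|\Pi|}{\delta}=\cO(L\log L)\cdot(\log|\Pi|+\log\frac1\delta)$. The
factor $\cO(L\log L)$ has the form of $C_0$, and our $C_1$ has the required
polynomial form. Theorem~\ref{thm:main} therefore implies \eqref{eq:wj}, with a
factor of $H$ to spare.

\section{Online Experiment Design via Approachability}\label{sec:design}

Fix a step $h$ and a finite nonempty set $\cX\subset\R^d$. We want data whose
covariance satisfies $\bSig\succ\bx\bx^\top$ for all $\bx\in\cX$. With $T^2$
episodes, it is enough to bring the average covariance to a distance less than
$T^{-1/4}$ from the nonempty closed convex set
\begin{equation}\label{eq:target}
\cC_T:=\big\{\bLam=\bLam^\top:\ \bLam\succeq\bx\bx^\top/T^2+T^{-1/4}I
\ \text{ for all }\bx\in\cX\big\}.
\end{equation}
The learner knows this set. Algorithm~\ref{alg:design} plays $T$ batches of $T$
episodes, and in each batch it rewards movement toward $\cC_T$. It doubles $T$
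until the data pass the test. We write $t\,\cC_T=\{t\bLam:\bLam\in\cC_T\}$, so
that $0\,\cC_T=\{0\}$.

\begin{algorithm}[ht]
\caption{\design$(h,\cX,\delta)$}\label{alg:design}
\begin{algorithmic}[1]
\For{$T=1,2,4,8,\dots$}
  \State $\bS_0\gets0$
  \For{$t=0,\dots,T-1$}
    \State $\bM_t\gets\mathrm{Proj}_{t\,\cC_T}(\bS_t)-\bS_t$, \
    $\bU_t\gets\bM_t/\|\bM_t\|_\fro$ \ (with $\bU_t=0$ if $\bM_t=0$)
    \State Run \lsvi{} afresh for $T$ episodes on the step-$h$ reward
    $\frac12(1+\bphi^\top\bU_t\bphi)$\label{line:batch}
    \State $\bGam_t\gets$ average of $\bphi(s_h,a_h)\bphi(s_h,a_h)^\top$ over
    these episodes
    \State $\bS_{t+1}\gets\bS_t+\bGam_t$
  \EndFor
  \If{$\bSig:=T\bS_T\succ\bx\bx^\top$ for all $\bx\in\cX$}
    \State \textbf{return} the tuples $(s_h,a_h,r_h,s_{h+1})$ of the last $T^2$
    episodes
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

On Line~\ref{line:batch}, \lsvi{} \citep{jin20} is run with horizon $h$,
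confidence $\delta/(2T)$, and the reward appended to the features as described
in Appendix~\ref{app:oracle}. Actions after step $h$ are arbitrary. Thus
\design{} stores the outcomes $(r_h,s_{h+1})$ but never reads them.

\begin{thm}\label{thm:design}
Suppose that some $\bLam\in\bOm_h$, $N>0$ and $\gamma>0$, all unknown to the
learner, satisfy
\begin{equation}\label{eq:margin}
\bLam\succeq\bx\bx^\top/N+\gamma I\qquad\text{for all }\bx\in\cX .
\end{equation}
Then \design$(h,\cX,\delta)$ halts almost surely. With probability at least
$1-\delta$ it plays at most $6(N+\gamma^{-8}+B(\delta))$ episodes, where
$B(\delta)=\cO(d^{12}H^{16}\log^8(2dH/\delta))$.
\end{thm}

The proof is in Appendix~\ref{app:design}. The regret bound enters only through
$B(\delta)$, which does not depend on $\cX$. The instance-dependent term $N$
comes entirely from \eqref{eq:margin}.

\begin{rem}[Relation to Frank--Wolfe]
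For $t\ge1$ we have $\bM_t=-t\nabla f(\bS_t/t)$, where
$f=\frac12\mathrm{dist}(\cdot,\cC_T)^2$. So the inner loop is the online
Frank--Wolfe iteration of \citet{wj22} with a different objective. This
objective is $1$-smooth everywhere, whatever $\cX$ is, which explains why
smoothing and preconditioning are unnecessary.
\end{rem}

\section{Conclusion}
The instance-dependent bound for linear MDPs follows from one martingale
identity and Blackwell's recursion, once the design step is written as a
feasibility problem with a margin. Two limitations of the original result
remain: the algorithm enumerates $\Pi$, and the additive term depends on
$1/\lamst$. We have not tried to optimize the exponents in that term.

\appendix

\section{Technical Results}
The first two lemmas are the only results that we use without proof.

\begin{lem}[\citealp{hoeffding63,azuma67}]\label{lem:hoeffding}
If $Y$ takes values in an interval of length $b$, then
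$\E e^{t(Y-\E Y)}\le e^{t^2b^2/8}$ for all $t\in\R$. If $Y_1,\dots,Y_T\in[0,1]$
are adapted to a filtration $(\mathcal F_k)$, then with probability at least
$1-p$,
$\sum_k(\E[Y_k\mid\mathcal F_{k-1}]-Y_k)\le\sqrt{T\log(1/p)/2}$.
\end{lem}

\begin{lem}[Theorem 3.1 of \citealp{jin20}]\label{lem:lsvi}
Consider a linear MDP of dimension $d$ and horizon $H$, with finitely many
actions and deterministic rewards in $[0,1]$. Run for $T$ episodes with
confidence $p\in(0,1)$, \lsvi{} plays policies $\pi_1,\dots,\pi_T$ that satisfy,
with probability at least $1-p$,
\[
\sum_{k=1}^T\Big(\sup_\pi V_0^\pi-V_0^{\pi_k}\Big)
=\cO\big(d^{3/2}H^2\sqrt T\,\log(2dHT/p)\big).
\]
\end{lem}

\begin{lem}\label{lem:schur}
For $\bSig\succ0$, we have $\|\bx\|^2_{\bSig^{-1}}\le a$ if and only if
$\bx\bx^\top\preceq a\bSig$.
\end{lem}
\begin{proof}
The largest eigenvalue of $\bSig^{-1/2}\bx\bx^\top\bSig^{-1/2}$ is
$\|\bx\|^2_{\bSig^{-1}}$.
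\end{proof}

\section{Policy Elimination}\label{app:elim}
Here we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:design}. Using
Assumption~\ref{asm:explore}, fix $\bLam_h^+\in\bOm_h$ with
$\bLam_h^+\succeq(\lamst/2)I$. For any finite $\cX$, this matrix satisfies
\eqref{eq:margin} with $\gamma=\lamst/4$ and $N$ large enough. So every call to
\design{} halts almost surely, and \eqref{eq:cert} holds almost surely.

\subsection{Estimating Values and Features}

\begin{lem}\label{lem:est}
Condition on the history before epoch $\ell$, and fix $\pi\in\Pi_\ell$. Let $Z$
be either $\Vhat_0^\pi-V_0^\pi$ or a fixed coordinate
$[\bphihat_{\pi,k}-\bphi_{\pi,k}]_j$. Then
$\Pr[|Z|>u\epsilon_\ell]\le2e^{-u^2\iota}$ for all $u\ge1$.
\end{lem}

\begin{proof}
In the first case let $y_h=r_h$. In the second let
$y_h=\mathbf 1\{h=k\}\,[\bphi(s_h,a_h)]_j$. In both cases $|y_h|\le1$ and
$\E[y_h\mid s_h,a_h]$ is linear in $\bphi(s_h,a_h)$. Let $Q_h$ and $W_h$ be the
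action-value and value functions of $\pi$ for the rewards $y$, with
$W_{H+1}=0$. The Bellman equation and Definition~\ref{def:linear} give vectors
$\bw_h$ with $Q_h(s,a)=\inner{\bphi(s,a)}{\bw_h}$, and hence
$W_h(s)=\inner{\bphi_{\pi,h}(s)}{\bw_h}$.

Define weights and residuals
\[
c_{h,\tau}:=\bphi_{h,\tau}^\top\bSig_h^{-1}\bphihat_{\pi,h},\qquad
\xi_{h,\tau}:=y_{h,\tau}+W_{h+1}(s'_{h,\tau})-Q_h(s_{h,\tau},a_{h,\tau}).
\]
The definitions of $\bSig_h$ and of $\bphihat_{\pi,h+1}$ (for $h<H$), together
with \eqref{eq:cert}, give
\begin{equation}\label{eq:weights}
\sum_\tau c_{h,\tau}\bphi_{h,\tau}=\bphihat_{\pi,h},\qquad
\sum_\tau c_{h,\tau}\bphi_{\pi,h+1}(s'_{h,\tau})=\bphihat_{\pi,h+1},\qquad
\sum_\tau c_{h,\tau}^2\le\frac{\epsilon_\ell^2}{\beta}.
\end{equation}
By the two identities,
\[
Z_h:=\sum_\tau c_{h,\tau}\xi_{h,\tau}
=\sum_\tau c_{h,\tau}y_{h,\tau}+\inner{\bphihat_{\pi,h+1}}{\bw_{h+1}}
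-\inner{\bphihat_{\pi,h}}{\bw_h},
\]
where the middle term is absent for $h=H$. The sum over $h$ telescopes:
\begin{equation}\label{eq:telescope}
\sum_{h=1}^HZ_h=\sum_{h,\tau}c_{h,\tau}y_{h,\tau}-W_1(s_1)=Z .
\end{equation}
For the last equality, note that the double sum is $\Vhat_0^\pi$ in the first
case and $[\bphihat_{\pi,k}]_j$ in the second, while $W_1(s_1)$ is $V_0^\pi$ or
$[\bphi_{\pi,k}]_j$, respectively.

Let $\cG_h$ be generated by the history before this epoch's $h$th call to
\design{} and by the partial trajectories $(s_1,a_1,\dots,s_h,a_h)$ of that
call. It determines $Z_1,\dots,Z_{h-1}$, the number of returned samples and
the weights $c_{h,\tau}$. The call never reads the outcomes $(r_h,s_{h+1})$, so
we may regard them as drawn after it halts. Given $\cG_h$, the residuals
$\xi_{h,\tau}$ are therefore independent. They have mean zero by the Bellman
equation, and each lies in an interval of length $2H$. By
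Lemma~\ref{lem:hoeffding} and \eqref{eq:weights},
$\E[e^{tZ_h}\mid\cG_h]\le\exp(t^2H^2\epsilon_\ell^2/(2\beta))$. Applying this for
$h=H,\dots,1$ and using $\beta=2H^3\iota$ gives
$\E e^{tZ}\le\exp(t^2\epsilon_\ell^2/(4\iota))$. Markov's inequality with
$t=\pm2u\iota/\epsilon_\ell$ finishes the proof.
\end{proof}

\subsection{Correctness and Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:est} with $u=1$ to the values, and with $u=\sqrt{dH}$ to
the $dH$ feature coordinates. Since $\iota\ge1$, we have
$dH\,e^{-dH\iota}\le e^{-\iota}$. So, outside an event of probability at most
$4L|\Pi|e^{-\iota}=2\delta/3$, every executed epoch $\ell$ satisfies
\begin{equation}\label{eq:good}
|\Vhat_0^\pi-V_0^\pi|\le\epsilon_\ell,\qquad
\|\bphihat_{\pi,h}-\bphi_{\pi,h}\|_2^2\le d^2H\epsilon_\ell^2
\qquad\text{for all }\pi\in\Pi_\ell\text{ and all }h .
\end{equation}
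The next two steps assume \eqref{eq:good}.

\medskip\noindent\textbf{Correctness.}
The first bound in \eqref{eq:good} implies that $\pi^\star$ is never eliminated,
and that every $\pi\in\Pi_{\ell+1}$ has
$V_0^\star(\Pi)-V_0^\pi\le4\epsilon_\ell$. The output is thus either $\pi^\star$
or a policy with gap at most $4\epsilon_L\le\epsilon$.

\medskip\noindent\textbf{Feasibility with a margin.}
Suppose that epoch $\ell$ is executed. Every policy in $\Pi_\ell$ has gap at most
$8\epsilon_\ell$, by the previous step if $\ell>1$ and trivially if $\ell=1$.
Since $|\Pi_\ell|\ge2$, it follows that $\Delta_{\min}^\Pi\le8\epsilon_\ell$.
Also $\epsilon\le8\epsilon_L\le8\epsilon_\ell$. Hence
$\Delta(\pi)\le8\epsilon_\ell$ for all $\pi\in\Pi_\ell$.

Fix an invertible $\bLam_h^\circ\in\bOm_h$ at which the objective defining
$\rho_h$ is at most $\rho_h+1$. For $\pi\in\Pi_\ell$, Lemma~\ref{lem:schur}
gives
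$\bphi_{\pi,h}\bphi_{\pi,h}^\top\preceq64(\rho_h+1)\epsilon_\ell^2\bLam_h^\circ$.
Combine this with the second bound in \eqref{eq:good} and the inequality
$(\bm a+\bm b)(\bm a+\bm b)^\top\preceq2\bm a\bm a^\top+2\bm b\bm b^\top$. Every
$\bx=\sqrt\beta\,\bphihat_{\pi,h}/\epsilon_\ell$ in $\cX_{h,\ell}$ then
satisfies
\[
\bx\bx^\top\preceq128\beta(\rho_h+1)\bLam_h^\circ+2\beta d^2H\,I .
\]
Put $N_h:=256\beta(\rho_h+1)+16\beta d^2H/\lamst$. Then
\begin{equation}\label{eq:feasible}
\frac{\bx\bx^\top}{N_h}+\frac{\lamst}{8}I
\ \preceq\ \frac12\bLam_h^\circ+\frac{\lamst}{4}I
\ \preceq\ \frac{\bLam_h^\circ+\bLam_h^+}{2}\ \in\ \bOm_h .
\end{equation}
That is, $\cX_{h,\ell}$ satisfies \eqref{eq:margin} with
$(N,\gamma)=(N_h,\lamst/8)$.

\medskip\noindent\textbf{Counting episodes.}
The set $\cX_{h,\ell}$ is determined before the corresponding call to \design,
and $N_h$ is deterministic. So the probability that this set satisfies
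\eqref{eq:margin} with $(N_h,\lamst/8)$, while the call exceeds the bound of
Theorem~\ref{thm:design}, is at most $\delta/(3HL)$. There are at most $HL$
calls. Therefore, with probability at least $1-\delta$, \eqref{eq:good} holds
and the number of episodes is at most
\[
6L\sum_{h=1}^H\Big(N_h+(8/\lamst)^8+B\big(\tfrac{\delta}{3HL}\big)\Big)
=3072\,H^3L\,\iota\sum_{h=1}^H\rho_h+C_1 .
\]
Since $\lamst\le1$, the remainder $C_1$ has the stated form.
\end{proof}

\begin{rem}[Keeping the Ridge]\label{rem:ridge}
Suppose that the estimators use $\bSig_h+I/d$, as in \citet{wj22}, and take
$\beta=64H^4\iota$. The only change in \eqref{eq:weights} is that the first sum
becomes $\bphihat_{\pi,h}-\bm z_h$, where
$\bm z_h=(d\,\bSig_h+I)^{-1}\bphihat_{\pi,h}$ has norm at most
$\epsilon_\ell/\sqrt{d\beta}$. Since $\|\bw_h\|_2\le H\sqrt d$, identity
\eqref{eq:telescope} holds up to an error of
$(H^2+1)\epsilon_\ell/\sqrt\beta\le\epsilon_\ell/4$. The same Chernoff argument
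gives $\Pr[|\sum_hZ_h|>\frac34u\epsilon_\ell]\le2e^{-18Hu^2\iota}$. Thus
Lemma~\ref{lem:est} remains true, and the proof above yields \eqref{eq:wj}.
\end{rem}

\section{Experiment Design via Approachability}\label{app:design}

\subsection{Linear Optimization via Regret Minimization}\label{app:oracle}
We first specify Line~\ref{line:batch} of Algorithm~\ref{alg:design}. Since
$\|\bU_t\|_\fro\le1$, the known function
$g(s,a):=\frac12(1+\bphi(s,a)^\top\bU_t\bphi(s,a))$ takes values in $[0,1]$.
Consider the MDP with horizon $h$, the original transitions, reward $g$ at step
$h$ and reward zero earlier. It is linear of dimension $2d$, with features
\[
\bpsi(s,a):=\tfrac1{\sqrt2}\big(\bphi(s,a),\,g(s,a),\,0,\dots,0\big)\in\R^{2d},
\]
measures $\sqrt2(\bmu_i,0)$ for $i\le h$, and last reward vector
$\sqrt2\,\bm e_{d+1}$. The padding by zeros ensures the norm bounds of
Definition~\ref{def:linear}. We run \lsvi{} on this MDP. Its value function
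after the last step is identically zero, so it makes no use of $s_{h+1}$.

If the action set is infinite, we first restrict it. Partition the unit ball of
$\R^{2d}$ into $m<\infty$ cells of diameter at most $1/T$. At each state $s$,
keep one action for each cell that $\bpsi(s,\cdot)$ meets, with repetitions so
that there are $m$ actions in all. The optimal action-value functions are linear
in $\bpsi$ with weights of norm at most $H\sqrt{2d}$. So the restriction lowers
the optimal value by at most $H^2\sqrt{2d}/T$. The bound of
Lemma~\ref{lem:lsvi}, which does not depend on $m$, absorbs this loss.

\begin{lem}\label{lem:oracle}
Let $\eta_T:=c\,d^{3/2}H^2\log(2dHT/\delta)/\sqrt T$, for a large enough
absolute constant $c$. Given the past, with probability at least $1-\delta/T$,
batch $t$ of round $T$ satisfies
\[
\inner{\bU_t}{\bLam-\bGam_t}\le\eta_T\qquad\text{for all }\bLam\in\bOm_h .
\]
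\end{lem}
\begin{proof}
In the auxiliary MDP, a policy $\pi$ has value
$\frac12(1+\inner{\bU_t}{\bLam_{\pi,h}})$. So the optimal value is at least
$\frac12(1+\inner{\bU_t}{\bLam})$ for every $\bLam\in\bOm_h$. The average reward
actually collected is $\frac12(1+\inner{\bU_t}{\bGam_t})$. Apply
Lemmas~\ref{lem:lsvi} and~\ref{lem:hoeffding}, each with $p=\delta/(2T)$. They
show that the optimal value exceeds this average by at most
$\cO(d^{3/2}H^2\log(4dHT/p)/\sqrt T)+\sqrt{\log(1/p)/(2T)}$, which is at most
$\eta_T/2$.
\end{proof}

\subsection{Reaching the Target Set}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $T_0:=c'd^6H^8\log^4(2dH/\delta)$, with the absolute constant $c'$ large
enough that $T_0\ge1$ and
\begin{equation}\label{eq:T0}
\eta_T+2/\sqrt T<T^{-1/4}\qquad\text{for all }T\ge T_0 .
\end{equation}
Consider any round with $T\ge T_1:=\max\{\sqrt N,\gamma^{-4},T_0\}$. The matrix
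$\bLam$ of \eqref{eq:margin} then lies in $\cC_T$. Given the past, with
probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:oracle} holds
for all $T$ batches. We show that the algorithm halts in this round on that
event.

Let $D_t:=\mathrm{dist}(\bS_t,t\,\cC_T)$, so that $\bM_t=D_t\bU_t$ for $t<T$.
Since $\bS_t+\bM_t\in t\,\cC_T$ and $\cC_T$ is convex, we have
$\bS_t+\bM_t+\bLam\in(t+1)\,\cC_T$. Both $\bLam$ and $\bGam_t$ have Frobenius
norm at most $1$. Therefore
\begin{equation}\label{eq:blackwell}
D_{t+1}^2\le\|\bM_t+\bLam-\bGam_t\|_\fro^2
\le D_t^2+2\eta_TD_t+4\le(D_t+\eta_T)^2+4 .
\end{equation}
We have $D_0=0$, and $(a+2\sqrt t)^2+4\le(a+2\sqrt{t+1})^2$ for $a\ge0$. By
induction, $D_t\le\eta_Tt+2\sqrt t$.

By \eqref{eq:T0}, the distance from $\bS_T/T$ to $\cC_T$ is thus less than
$T^{-1/4}$. The operator norm is at most the Frobenius norm, so
\eqref{eq:target} gives $\bS_T/T\succ\bx\bx^\top/T^2$ for all $\bx\in\cX$. This
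is the halting condition.

Every round with $T\ge T_1$ therefore halts with conditional probability at
least $1-\delta$, which proves almost sure termination. The first such round has
$T\le2T_1$. The number of episodes played up to its end is at most
$\frac43(2T_1)^2\le6(N+\gamma^{-8}+T_0^2)$. This proves the theorem with
$B(\delta)=T_0^2$.
\end{proof}

\end{document}
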